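# Identification by Generalized Gamma Kernels: A Sharp Threshold at the Nakagami-m Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a Gaussian kernel density estimator determines the distribution of the data, whatever the bandwidth. This paper asks whether the same is true of Generalized Gamma kernels. We study the kernels that combine a constant exponent $\gamma\ge1$ with the shape and mean parameters of the Modified Gamma kernel, so that $\gamma=2$ gives the Nakagami-m kernel. The mean of the estimator at a fixed smoothing parameter is shown to determine every distribution on $[0,\infty)$ if and only if $\gamma\le2$. For each $\gamma>2$ and each smoothing parameter, two mutually singular continuous densities with exponentially decaying tails yield the same mean at every design point. Among densities that are twice continuously differentiable up to the origin, identification holds for every $\gamma$, and also for the Weibull kernel. An application to two-sample tests is provided.

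**Keywords:** Asymmetric kernel; fixed smoothing parameter; Generalized Gamma kernels; identification; Nakagami-m kernel; two-sample test; Weibull kernel.

**JEL Classification Codes:** C12; C14.

**MSC 2020 Codes:** 62G07; 62G10; 44A15.

## 1 Introduction

This paper examines whether smoothing by an asymmetric kernel can erase the difference between two distributions on $[0,\infty)$. When the smoothing parameter is held fixed and the sample size grows, a kernel density estimator converges to its own mean, which is a smoothed version of the true distribution. We ask whether that smoothed version determines the distribution.

The question matters for testing. Anderson, Hall and Titterington (1994) compare two samples through kernel density estimates with a fixed bandwidth, and Fernandes, Mendes and Scaillet (2015) allow a fixed smoothing parameter in their asymmetric kernel tests of symmetry. To detect every alternative, such a test needs a smoothing operation that is one-to-one. The same requirement defines characteristic kernels in machine learning (Sriperumbudur et al., 2008). For the Gaussian kernel it follows from uniqueness of Fourier transforms. For the Gamma and Modified Gamma kernels of Chen (2000) it follows from uniqueness of Mellin transforms.

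Hirukawa and Sakudo (2013, 2015) embed the Modified Gamma kernel in a family built on the Generalized Gamma distribution (Stacy, 1962), and they suggest goodness-of-fit testing as an application. Their Nakagami-m kernel differs from the Modified Gamma kernel only in an exponent $\gamma$, which is raised from 1 to 2. In the interior, both attain the same first-order optimal mean squared error as the Gaussian kernel. Igarashi and Kakizawa (2018) develop bias and variance approximations for general constant exponents. These approximations, however, say nothing about our question. Once $\gamma>1$, the shape and the scale of the kernel both move with the design point, and the smoothing operation is neither a convolution nor a Mellin transform.

It turns out that the Nakagami-m kernel lies exactly on a threshold. Keep the shape and mean parameters of the Modified Gamma kernel, and let $\gamma\ge1$ be constant. For $\gamma\le2$, the mean of the estimator on any interval determines the distribution, with no moment or smoothness condition. For every $\gamma>2$, an infinite-dimensional space of exponentially decaying functions is smoothed to zero. The failure is tied to the boundary: for every $\gamma$, identification holds when the difference between two densities is linear at the origin up to an error $O(u^{1+\eta})$, $\eta>0$. We also prove identification for the Weibull kernel, under a Hölder condition of order greater than $1/e$ at the origin.

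The closest earlier results concern other transforms. Christensen, Fischer and Hallmann (2023) prove uniqueness for an integral equation of first passage theory, in which an exponential kernel likewise has two parameters moving along a curve. Street (2026) gives uniqueness and non-uniqueness results for Laplace transforms with parameter-dependent weights. Our Theorem 3 is a uniqueness result of this type. Le et al. (2026) and Nguyen and Nguyen (2026) study identifiability of mixtures, which is the transposed problem, with the kernel integrated over its parameters. To our knowledge, neither identification by the Nakagami-m and Weibull kernels nor the threshold at $\gamma=2$ has been established before.

The paper proceeds as follows. Section 2 defines the problem and presents the threshold. Section 3 treats three extensions, and Section 4 concludes. The Appendix contains the proofs.

Throughout, $|\mu|$ is the total variation measure of a signed measure $\mu$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. The space $C_0[0,\infty)$ consists of the continuous functions vanishing at infinity. The letters $c$ and $C$ denote positive constants that may change from line to line. The expression '$A\asymp B$' means $cB\le A\le CB$. Open intervals are always nonempty.

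## 2 Identification by Generalized Gamma Kernels

### 2.1 Definition

A Generalized Gamma ("GG") kernel with design point $x\ge0$ and smoothing parameter $b>0$ has the form

$$K(u;x,b)=\frac{\gamma u^{\alpha-1}\exp\{-(u/\sigma)^\gamma\}}{\sigma^\alpha\Gamma(\alpha/\gamma)},\qquad \sigma=\frac{\beta\,\Gamma(\alpha/\gamma)}{\Gamma\{(\alpha+1)/\gamma\}},\qquad u\ge0, \tag{1}$$

where $(\alpha,\beta,\gamma)$ is a function of $(x,b)$. We write $K_\gamma$ for the kernel in which $\gamma\ge1$ is constant and

$$(\alpha,\beta)=\begin{cases}\left(\frac xb,\ x\right)&\text{for }x\ge2b\\[2pt] \left(\frac{x^2}{4b^2}+1,\ \frac{x^2}{4b}+b\right)&\text{for }x\in[0,2b).\end{cases} \tag{2}$$

Then $K_1$ is the Modified Gamma ("MG") kernel and $K_2$ is the Nakagami-m ("NM") kernel. The Weibull ("W") kernel has $\gamma=\alpha=\sqrt{2x/b}$ and $\beta=x$ for $x\ge2b$. Its form for $x<2b$ will not be needed.

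For a finite signed measure $\mu$ on $[0,\infty)$, let

$$m_\mu(x):=\int K(u;x,b)\,\mu(du).$$

If $X_1,\dots,X_n$ have distribution $P$, then $m_P(x)$ is the mean of the density estimator $\hat f(x)=n^{-1}\sum_{i=1}^nK(X_i;x,b)$. We write $m_f$ when $P$ has density $f$.

**Definition 1.** *A kernel is identifying at $b$ if, for all distributions $P_1,P_2$ on $[0,\infty)$, the equality $m_{P_1}=m_{P_2}$ on $[0,\infty)$ implies $P_1=P_2$.*

### 2.2 Identification Properties of Kernels with a Constant Exponent

#### 2.2.1 Exponents up to Two

The first theorem covers the MG kernel, the NM kernel and all the kernels between them.

**Theorem 1.** *Let $1\le\gamma\le2$, $b>0$ and $K=K_\gamma$. If a finite signed measure $\mu$ on $[0,\infty)$ satisfies $m_\mu=0$ on an open interval $I\subset(0,\infty)$, then $\mu$ vanishes on $(0,\infty)$. In particular, two distributions with $m_{P_1}=m_{P_2}$ on $I$ are equal.*

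The theorem allows atoms, poles at the origin and arbitrarily heavy tails, all of which are relevant to income and loss data.

#### 2.2.2 Exponents above Two

The conclusion fails as soon as the exponent exceeds that of the NM kernel.

**Theorem 2.** *Let $\gamma>2$ and $0<\epsilon<1$. There are a constant $c_0>0$ and an infinite-dimensional vector space $\mathcal H$ of real, infinitely differentiable functions on $(0,\infty)$ such that each $h\in\mathcal H$ satisfies*

$$|h(u)|\le C_h\,u^{1-\epsilon}e^{-c_0u},\qquad\int_0^\infty h(u)\,du=0,$$

*and*

$$\int_0^\infty K_\gamma(u;x,b)\,h(u/b)\,du=0\quad\text{for all }x\ge0\text{ and }b>0.$$

Together, the two theorems give the threshold.

**Corollary 1.** *Let $\gamma\ge1$ and $b>0$. The following statements are equivalent:*

1. *$K_\gamma$ is identifying at $b$.*
2. *The linear span of $\{K_\gamma(\cdot\,;x,b):x\ge0\}$ is dense in $C_0[0,\infty)$.*
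3. *$\gamma\le2$.*

*If $\gamma>2$, then there are bounded continuous densities $f_1,f_2$ with exponentially decaying tails such that $f_1f_2\equiv0$ and $m_{f_1}\equiv m_{f_2}$.*

The failure also reaches standard models. Suppose that $\gamma>2$ and that a density satisfies $f(u)\ge c\,u^{1-\epsilon}e^{-c_0u/b}$. For each $h\in\mathcal H$ and all small $|t|$, the function $f+t\,h(\cdot/b)$ is then a density with the same smoothed version as $f$. The Burr density in the simulations of Hirukawa and Sakudo (2013) satisfies this bound with $\epsilon=1/2$ for every $b$. The perturbation depends on $b$, so there is no conflict with consistency of $\hat f$ as $b\to0$.

#### 2.2.3 A Note on the Threshold

A change of variables shows where the value 2 comes from. Put

$$z=\frac{\alpha+1}{\gamma},\qquad v=\left(\frac{u}{\gamma b}\right)^\gamma,\qquad\lambda(z)=\left\{\frac{\Gamma(z)}{\Gamma(z+1-1/\gamma)}\right\}^\gamma .$$

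Because $\beta=b\alpha$ in (2), we have for $u>0$

$$K_\gamma(u;x,b)=C(x,b)\,u^{-2}\,v^{z}e^{-\lambda(z)v}, \tag{3}$$

where $C(x,b)>0$. As $x$ runs over $[0,\infty)$, $z$ increases continuously over $[2/\gamma,\infty)$.

For large complex $z$, $\lambda(z)$ behaves like $z^{1-\gamma}$, which has a nonnegative real part on the right half-plane exactly when $\gamma\le2$. In that case $e^{-\lambda v}$ acts as a contraction, and an energy inequality proves Theorem 1. When $\gamma>2$, the real part is negative along two rays inside the right half-plane. A Mellin-type inversion integral can then be bent along those rays. This gives a right inverse of the smoothing operation up to a compact operator, from which Theorem 2 follows.

## 3 Extensions of the Identification Results

This section considers densities that are regular at the origin, the W kernel, and tests with a fixed smoothing parameter.

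### 3.1 Identification under Smoothness at the Origin

A condition at a single point removes the failure in Theorem 2.

**Assumption 1.** On some interval $(0,u_0)$, $P_1-P_2$ has a density $d$ such that $d(u)=d_0+d_1u+O(u^{1+\eta})$ as $u\to0$, for some constants $d_0,d_1$ and $\eta>0$.

**Theorem 3.** *Let $\gamma\ge1$, $b>0$ and $K=K_\gamma$. If Assumption 1 holds and $m_{P_1}=m_{P_2}$ on an open interval in $(0,\infty)$, then $P_1=P_2$.*

Assumption 1 holds when both distributions have densities that are twice continuously differentiable on the closed half-line. The theorem also shows that the power $u^{1-\epsilon}$ in Theorem 2 cannot be replaced by $u^{1+\epsilon}$.

### 3.2 Identification by the Weibull Kernel

The exponent of the W kernel grows with $x$, and (3) does not apply. Nevertheless, a condition weaker than Assumption 1 suffices.

**Assumption 1a.** On some interval $(0,u_0)$, $P_1-P_2$ has a density $d$ such that $d(u)=d_0+O(u^\eta)$ as $u\to0$, for some constants $d_0$ and $\eta>1/e$.

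**Theorem 4.** *Let $b>0$ and let $K$ be the W kernel. If Assumption 1a holds and $m_{P_1}=m_{P_2}$ on an open interval in $(2b,\infty)$, then $P_1=P_2$.*

### 3.3 Two-Sample Tests with a Fixed Smoothing Parameter

Let $\hat f_1$ and $\hat f_2$ use the kernel $K_\gamma$, a fixed $b>0$, and independent random samples of size $n$ from $P_1$ and $P_2$. For a bounded open interval $I\subset(0,\infty)$, consider the test that rejects $P_1=P_2$ when

$$J_n:=n\int_I\{\hat f_1(x)-\hat f_2(x)\}^2dx>c_n .$$

**Assumption 2.** The critical value $c_n$ converges in probability to a constant $c_\infty\in(0,\infty)$, which may depend on $(P_1,P_2)$.

**Corollary 2.** *Suppose that Assumption 2 holds. If $1\le\gamma\le2$ and $P_1\ne P_2$, then $\Pr(J_n>c_n)\to1$. If $\gamma>2$ and $P_1,P_2$ have the densities in Corollary 1, then $\limsup_n\Pr(J_n>c_n)<1$.*

## 4 Conclusion

This paper has determined which of the constant-exponent GG kernels $K_\gamma$ preserve the distribution of the data at a fixed smoothing parameter. They are exactly those with $\gamma\le2$, and the NM kernel is the last of them. Beyond it, even mutually singular distributions can have the same smoothed version. Regularity at the origin restores identification, and it also yields identification for the W kernel.

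Two questions are left open. First, we have not determined whether the W kernel is identifying without a condition at the origin, and we do not claim that the order $1/e$ is necessary. Second, our results are qualitative. Bounds on the stability of the inverse operation would allow the power of tests to be compared across $\gamma\in[1,2]$.

## A Appendix

Three classical results are used below.

**Stirling's formula ("SF").** Uniformly in $|\arg z|\le3\pi/4$, as $|z|\to\infty$,
$$\Gamma(z+1)=\sqrt{2\pi}\,z^{z+1/2}e^{-z}\{1+O(|z|^{-1})\}.$$

**Paley-Wiener theorem ("PW").** Let $H$ be bounded and continuous on $\operatorname{Re}w\ge0$ and analytic on $\operatorname{Re}w>0$. Then $H$ is the Laplace transform of a tempered distribution supported in $[0,\infty)$, whose Fourier transform is $H(i\tau)$. This follows by applying Theorem 19.2 of Rudin (1987) to $H(w)/(1+w)$.

**Denjoy-Carleman theorem ("DC").** Let $G$ be smooth on a compact interval, with $|G^{(n)}|\le(Cn\log n)^n$ for $n\ge2$. If $G$ vanishes on an open subinterval, then $G\equiv0$ (Hörmander, 1983, Theorem 1.3.8).

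We write $p:=\gamma-1$ and $a:=p/\gamma$, so that $\lambda(z)=\{\Gamma(z)/\Gamma(z+a)\}^\gamma$. On $\operatorname{Re}z>0$ we use the branch of $\log\lambda$ that is real on the real axis, and $\arg\lambda:=\operatorname{Im}\log\lambda$.

### A.1 Proof of Theorem 1

Two lemmata are needed. The first is also used for Theorem 2.

**Lemma A1.** *Let $\gamma>1$ and $\operatorname{Re}z>0$.*

*(a) For each $\delta>0$, uniformly on $\operatorname{Re}z\ge\delta$, we have $|\lambda(z)|\asymp|z|^{-p}$ and*
$$\lambda(z)=z^{-p}\{1+O(|z|^{-1})\},\quad\lambda'(z)=-pz^{-\gamma}\{1+O(|z|^{-1})\},\quad\lambda''(z)=O(|z|^{-\gamma-1}).$$

*(b) $\lambda$ is strictly decreasing on $(0,\infty)$, and $|\lambda(z)|\le\lambda(\operatorname{Re}z)$.*

*(c) If $\operatorname{Im}z>0$, then $p\arg z\le-\arg\lambda(z)<\gamma\arg z$. If also $\operatorname{Re}z\ge1/\gamma$, then $-\arg\lambda(z)\le p\arg(z-1/\gamma)$.*

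*(d) $\log\lambda$ is one-to-one on $\operatorname{Re}z>0$, and $\lambda'$ has no zero there.*

For $1<\gamma\le2$, put $\ell(w):=\lambda(w+1/\gamma)$. By (c) and conjugate symmetry, $|\arg\ell(w)|\le p|\arg w|$ on $\operatorname{Re}w\ge0$. Hence $\operatorname{Re}\ell\ge0$ on this half-plane, with strict inequality in its interior.

**Lemma A2.** *Let $1<\gamma\le2$. For $s>0$, let $D_s$ be the tempered distribution with Fourier transform $\int e^{-i\tau y}D_s(y)\,dy=e^{-s\ell(i\tau)}$. Then $D_s$ is a function on $(0,\infty)$, and for $0<t<v$,*
$$\kappa(v,t):=\left\{\int_{\log(v/t)}^\infty|D_{v-t}(y)|^2dy\right\}^{1/2}\le Cv^{1/2}\min\{1,(v-t)^{1/2}\}.$$

#### A.1.1 Proof of Lemma A1

SF gives the expansion of $\lambda$ for large $z$ in $|\arg z|\le2\pi/3$, and Cauchy's estimates give those of its derivatives. On bounded parts of $\operatorname{Re}z\ge\delta$, $\lambda$ is analytic and zero-free. This proves (a).

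Part (b) follows from $\Gamma(z)/\Gamma(z+a)=\Gamma(a)^{-1}\int_0^1t^{z-1}(1-t)^{a-1}dt$.

For (c), let $g(t):=\operatorname{Im}z/|z+t|^2$, so that $\arg(z+s)=\int_s^\infty g$. Euler's product for the Gamma function gives
$$-\arg\lambda(z)=\gamma\sum_{n\ge0}\int_n^{n+a}g(t)\,dt<\gamma\arg z .$$
The function $g$ decreases on $[-\operatorname{Re}z,\infty)$. Its average over $[n,n+a]$ is therefore at least its average over $[n,n+1]$. If $\operatorname{Re}z\ge1-a=1/\gamma$, it is also at most the average over $[n+a-1,n+a]$. Summing over $n$ and using $\gamma a=p$ gives the other two bounds.

For (d), the derivative of $\log\lambda$ with respect to $\log z$ is
$$\frac{z\lambda'(z)}{\lambda(z)}=-p\sum_{n\ge0}\frac{z}{(z+n)(z+n+a)} .$$
The argument of each summand is at most $|\arg z|<\pi/2$ in absolute value. Thus the derivative has a negative real part on the convex strip $|\operatorname{Im}\log z|<\pi/2$. Integrating along segments of the strip proves the claim. ■

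#### A.1.2 Proof of Lemma A2

The Fourier transform of $yD_s(y)$ is $s\ell'(i\tau)e^{-s\ell(i\tau)}$, which is integrable by Lemma A1(a). Hence
$$|yD_s(y)|\le A(s):=\frac{s}{2\pi}\int|\ell'(i\tau)|e^{-s\operatorname{Re}\ell(i\tau)}d\tau\le Cs .$$
Let $s=v-t$. Since $\log(v/t)\ge s/v$, we obtain $\kappa^2\le A(s)^2v/s\le Cvs$. It remains to show $\kappa^2\le Cv$ for $s\ge1$.

If $\gamma<2$, then $|\arg\ell(i\tau)|\le p\pi/2<\pi/2$, so $\operatorname{Re}\ell(i\tau)\ge c(1+|\tau|)^{-p}$. It follows that
$$A(s)\le Cs\int_0^\infty r^{-p-1}\exp(-csr^{-p})\,dr\le C,$$
which suffices.

If $\gamma=2$, then $D_s$ minus the unit mass at zero has Fourier transform $e^{-s\ell(i\tau)}-1$. This is bounded by $\min\{2,Cs/|\tau|\}$, and Plancherel's theorem gives $\kappa^2\le Cs\le Cv$. ■

#### A.1.3 Proof of Theorem 1

Let $\nu$ be the image under $u\mapsto v$ of the measure $u^{-1}\mu(du)$ on $(0,\infty)$. Then $\int v^{1/\gamma}d|\nu|<\infty$. For $x>0$ the kernel vanishes at $u=0$. Therefore (3), with $w=z-1/\gamma$, gives
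$$\int v^we^{-\ell(w)v}\,\nu(dv)=0 \tag{A1}$$
on a real interval. By analyticity, (A1) holds on $\operatorname{Re}w>1/\gamma$. If $\gamma=1$, then $\ell\equiv1$, and uniqueness of Mellin transforms gives $\nu=0$. Suppose from now on that $1<\gamma\le2$. The letters $t,t'$ denote positive numbers that are not atoms of $\nu$.

**Support.** Define
$$H_t(w):=\int_{(t,\infty)}v^we^{-(v-t)\ell(w)}\,\nu(dv),\qquad\operatorname{Re}w\ge0 .$$
This function is continuous, and it is analytic in the open half-plane. On $0\le\operatorname{Re}w\le1/\gamma$ we have $|t^{-w}H_t(w)|\le\int(v/t)^{1/\gamma}d|\nu|$. On $\operatorname{Re}w>1/\gamma$, (A1) gives
$$t^{-w}H_t(w)=-\int_{(0,t)}(v/t)^we^{(t-v)\ell(w)}\,\nu(dv).$$
Because $|\ell|\le\ell(0)$, this expression is bounded and tends to zero as $w\to+\infty$.

Let $U_t$ be the tempered distribution with $\int e^{i\tau y}U_t(y)\,dy=H_t(i\tau)$. By PW, it is supported in $(-\infty,\log t]$. By Fubini's theorem on the Fourier side,
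$$U_t(y)=\int_{(t,\infty)}D_{v-t}(\log v-y)\,\nu(dv)$$
in the sense of distributions. Lemma A2 shows that the restriction of $U_t$ to $(-\infty,\log t)$ is square integrable, with norm at most $\int_{(t,\infty)}\kappa(v,t)\,d|\nu|$.

A component of $U_t$ supported at the point $\log t$ would add a nonzero polynomial in $w$ to $t^{-w}H_t(w)$. This is impossible, because both $t^{-w}H_t(w)$ and the contribution of the square integrable part vanish as $w\to+\infty$. Thus $U_t\in L^2(\mathbb R)$. Since $1/2\le1/\gamma$,
$$\|U_t\|_2\le C\int_{(t,\infty)}v^{1/2}d|\nu|\to0\quad\text{as }t\to\infty . \tag{A2}$$

**Monotonicity.** For $t'<t$,
$$H_{t'}(i\tau)=e^{-(t-t')\ell(i\tau)}H_t(i\tau)+\int_{(t',t]}v^{i\tau}e^{-(v-t')\ell(i\tau)}\,\nu(dv).$$
Invert the Fourier transforms and restrict to $(-\infty,\log t')$, which carries all of $U_{t'}$. The multiplier in the first term has modulus at most one. Plancherel's theorem and Lemma A2 then give
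$$\|U_{t'}\|_2\le\|U_t\|_2+Ct^{1/2}(t-t')^{1/2}\,|\nu|\big((t',t]\big).$$
Apply this inequality to the cells of a partition of $[t',t]$ by non-atoms, sum, and let the mesh tend to zero. The result is $\|U_{t'}\|_2\le\|U_t\|_2$.

By (A2), $U_t=0$ for every $t$. In particular $H_t(0)=0$, that is, $\int_{(t,\infty)}e^{-\ell(0)v}\nu(dv)=0$ for a dense set of $t$. Hence $\nu=0$. Finally, two distributions that agree on $(0,\infty)$ also have the same mass at zero. ■

### A.2 Proof of Theorem 2

Let $\gamma>2$, so that $p>1$. Put $\theta:=\pi/\gamma<\pi/2$ and $\delta:=\epsilon/\gamma$, and consider the closed convex set
$$\Omega:=\{z:\operatorname{Re}z\ge\delta,\ |\arg z|\le\theta\},$$
with corners $l_\pm:=\delta(1\pm i\tan\theta)$. We call the two unbounded sides of $\Omega$ its edges. By Lemma A1(c), $|\arg\lambda|<\pi$ on $\Omega$ and $|\arg\lambda|\ge\pi-\theta$ on the edges. Thus
$$\operatorname{Re}\lambda(l)\le-\cos\theta\,|\lambda(l)|<0\quad\text{on the edges}. \tag{A3}$$

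By Lemma A1(d), $\lambda$ is one-to-one on $\Omega$. The divided difference
$$Q(z,l):=\frac{\lambda(l)-\lambda(z)}{z-l},\qquad Q(z,z):=-\lambda'(z),$$
is therefore zero-free on $\Omega^2$. Let $\log Q$ be its continuous logarithm that is real at real pairs.

Let $\mathcal Y$ be the Banach space of functions $F$ that are continuous on $\Omega$, analytic in its interior, and have a finite norm
$$\|F\|:=\sup_\Omega|F|/\omega,\qquad\omega(z):=|z^{\gamma z}|\exp\{-(\gamma+1)\operatorname{Re}z+\pi|\operatorname{Im}z|\}.$$
The smoothing operator $T$ and its approximate inverse $S$, which is patterned on the Mellin inversion formula, are
$$Tg(z):=\int_0^\infty v^{z-1}e^{-\lambda(z)v}g(v)\,dv,$$
$$SF(v):=\frac1{2\pi i}\int_{l_-}^{l_+}F(l)\{1-v\lambda'(l)\}\,v^{-l}e^{\lambda(l)v}\,dl .$$
The second integral may be taken along any path in $\Omega$.

To describe the error of this inverse, write $\zeta:=z-l$. For $\operatorname{Re}\zeta\ge0$, define
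$$B(z,l):=\Gamma(\zeta)\left\{1+\frac{\lambda'(l)}{Q(z,l)}\right\}\exp\big[-\zeta\{\log\zeta+\log Q(z,l)\}\big],$$
with the principal value of $\log\zeta$. The identity
$$\frac{Q(z,l)+\lambda'(l)}{\zeta}=-\int_0^1(1-s)\lambda''(l+s\zeta)\,ds \tag{A4}$$
shows that $B$ is continuous at $\zeta=0$ as well. Finally, let
$$RF(z):=\frac1{2\pi i}\left\{\int_{l_-}^zF(l)B(z,l)e^{i\pi\zeta}dl-\int_{l_+}^zF(l)B(z,l)e^{-i\pi\zeta}dl\right\},$$
along any paths in $\Omega\cap\{\operatorname{Re}l\le\operatorname{Re}z\}$.

**Lemma A3.** *For $F\in\mathcal Y$, $SF$ is real-analytic on $(0,\infty)$, and $|SF(v)|\le C\|F\|\,v^{-\delta}\exp(-cv^{1/\gamma})$.*

**Lemma A4.** *For $F\in\mathcal Y$ and real $z>\delta$, $TSF(z)=F(z)+RF(z)$.*

**Lemma A5.** *$R$ is a compact operator on $\mathcal Y$.*

#### A.2.1 Proof of Lemma A3

Integrating along the segment $[l_-,l_+]$ gives analyticity, and also the bound for bounded $v$.

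Now let $r:=v^{1/\gamma}\ge|l_\pm|$. Integrate along the lower edge to $re^{-i\theta}$, along the arc $|l|=r$, and back along the upper edge. Write $l=\rho e^{\pm i\phi}$ with $\rho\le r$ and $0\le\phi\le\theta$. Then
$$\omega(l)|v^{-l}|=\exp\Big(\rho\big[\gamma\cos\phi\log(\rho/r)-(\gamma+1)\cos\phi+(\pi-\gamma\phi)\sin\phi\big]\Big).$$
Because $\pi/2-\phi\le\cot\phi$, we have $(\pi-\gamma\phi)\sin\phi\le(\pi-2\phi)\sin\phi\le2\cos\phi$. Hence
$$\omega(l)|v^{-l}|\le\exp\{-(\gamma-1)\rho\cos\phi\}.$$

On the arc, Lemma A1(a) and $\phi\le p\phi<\pi$ give
$$\operatorname{Re}\{v\lambda(l)\}=r\cos(p\phi)+O(1)\le r\cos\phi+O(1).$$
Thus $\omega(l)|v^{-l}e^{\lambda(l)v}|\le C\exp\{-(\gamma-2)r\cos\theta\}$ there. On the edges, (A3) gives $\operatorname{Re}\{v\lambda(l)\}\le-cr^\gamma\rho^{-p}\le-cr$. The length of the path and the factor $1-v\lambda'(l)$ grow only polynomially in $r$. Since $\gamma>2$, the lemma follows. ■

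#### A.2.2 Proof of Lemma A4

Let the path $\mathcal C$ run from $l_-$ along the lower edge to the line $\operatorname{Re}l=z+1/2$, up this line, and back along the upper edge to $l_+$. Put $\Delta:=\lambda(z)-\lambda(l)=-\zeta Q$. By (A3) and Lemma A1(b), $\operatorname{Re}\Delta>0$ on the compact set $\mathcal C$.

Split the integral $TSF(z)$ at $v=1$. Represent $SF(v)$ on $[l_-,l_+]$ for $v\le1$, and on $\mathcal C$ for $v>1$. Fubini's theorem gives
$$2\pi i\,TSF(z)=\int_{[l_-,l_+]}F(l)I_0(l)\,dl+\int_{\mathcal C}F(l)I_1(l)\,dl,$$
where
$$I_0(l)=\frac1\zeta+\int_0^1\big[\{1-v\lambda'(l)\}e^{-\Delta v}-1\big]v^{\zeta-1}dv,$$
$$I_1(l)=\int_1^\infty\{1-v\lambda'(l)\}e^{-\Delta v}v^{\zeta-1}dv .$$

The function $I_0$ is analytic for $0<\operatorname{Re}l<z+1$, apart from a simple pole at $l=z$ with residue $-1$. Moving its path to $\mathcal C$ therefore adds the term $2\pi iF(z)$.

On $\mathcal C$, the Gamma integral, continued in $\zeta$ to $\operatorname{Re}\zeta>-1$ with $\Delta$ and $\lambda'(l)$ held fixed, gives
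$$I_0+I_1=\Gamma(\zeta)\Delta^{-\zeta}-\lambda'(l)\Gamma(\zeta+1)\Delta^{-\zeta-1}=\Gamma(\zeta)\{1+\lambda'(l)/Q\}\Delta^{-\zeta},$$
with the principal power of $\Delta$. The equality $\log\Delta=\log(l-z)+\log Q$ holds at $l=z+1/2$, and by continuity it holds along $\mathcal C$.

With this expression for $\log\Delta$, the integrand is analytic in the region enclosed by $\mathcal C$ and $[l_-,l_+]$, cut along $[\delta,z]$. It is also bounded near $l=z$. We may thus deform $\mathcal C$ into the segments $[l_-,z]$ and $[z,l_+]$. On the first, $\log(l-z)=\log\zeta-i\pi$, and on the second, $\log(l-z)=\log\zeta+i\pi$. The resulting integral is $2\pi i\,RF(z)$. ■

#### A.2.3 Proof of Lemma A5

Let $\|F\|\le1$. Parametrizing the paths by $l=l_\pm+s(z-l_\pm)$ shows that $RF$ is analytic in the interior of $\Omega$.

On bounded subsets of $\Omega$, the functions $RF$ are uniformly bounded and equicontinuous. To see this, take $\operatorname{Re}z\le\operatorname{Re}z'$, compute $RF(z')$ along paths through $z$, and use the uniform continuity of $B$ on compact sets. By the Arzelà-Ascoli theorem, it suffices to prove
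$$\sup_{\|F\|\le1}|RF(z)|/\omega(z)\to0\quad\text{as }|z|\to\infty\text{ in }\Omega . \tag{A5}$$

Integrate from $l_\pm$ along the vertical side of $\Omega$ to $\delta z/\operatorname{Re}z$, and then radially to $z$. We split the paths at $|l|=L$, where $L\ge\max\{1,|l_\pm|\}$ is a large constant.

**The part $|l|\ge L$.** Here $l=tz$ and $\zeta=(1-t)z$ with $0<t<1$. Averaging $-\lambda'$ over $[l,z]$ and using Lemma A1(a) gives
$$\log Q=-\gamma\log z+\log q(t)+O(|l|^{-1}),\qquad q(t):=\frac{p}{1-t}\int_t^1s^{-\gamma}ds\ge p .$$
The branch is correct because the set of such pairs $(z,l)$ is connected and contains real pairs. By (A4) and $|z|/|l|\le1+|\zeta|$,
$$\left|\frac{Q+\lambda'(l)}{\zeta Q}\right|\le C|l|^{-\gamma-1}|z|^\gamma\le\frac{C(1+|\zeta|)^{\gamma+1}}{|z|}.$$
Moreover, SF gives $|\Gamma(\zeta+1)\zeta^{-\zeta}|\le C(1+|\zeta|)^{1/2}e^{-\operatorname{Re}\zeta}$, and
$$\frac{\omega(l)}{\omega(z)}=\exp\big\{-\gamma\operatorname{Re}(\zeta\log z)+\gamma\operatorname{Re}l\,\log t+(\gamma+1)\operatorname{Re}\zeta-\pi|\operatorname{Im}\zeta|\big\}.$$
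Multiplying these estimates yields
$$|Be^{\pm i\pi\zeta}|\frac{\omega(l)}{\omega(z)}\le\frac{C(1+|\zeta|)^{\gamma+3/2}}{|z|}\exp\left\{\Phi(t)\operatorname{Re}z+\frac{C|\zeta|}{L}\right\},$$
where $\Phi(t):=\gamma(1-t+t\log t)-(1-t)\log q(t)$ and $C$ does not depend on $L$.

By Jensen's inequality,
$$\log q(t)\ge\log p-\frac{\gamma}{1-t}\int_t^1\log s\,ds=\log p+\frac{\gamma(1-t+t\log t)}{1-t}.$$
Hence $\Phi(t)\operatorname{Re}z\le-\operatorname{Re}\zeta\,\log p\le-|\zeta|\cos\theta\log p$. Because $p>1$, we can fix $L$ so large that the exponential factor is at most $e^{-c|\zeta|}$. This part of the paths then contributes $O(|z|^{-1})$ to (A5).

**The part $|l|\le L$.** As $|z|\to\infty$, we have $\zeta Q=\lambda(l)-\lambda(z)=\lambda(l)\{1+o(1)\}$ uniformly. Continuity from real pairs gives $\log\zeta+\log Q=\log\lambda(l)+o(1)$, which is bounded. Since $|\Gamma(\zeta)|\le\Gamma(\operatorname{Re}\zeta)$,
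$$|Be^{\pm i\pi\zeta}|\le\exp(\operatorname{Re}z\log|z|+C|z|),\qquad\omega(z)\ge\exp(\gamma\operatorname{Re}z\log|z|-C|z|).$$
The ratio tends to zero because $\operatorname{Re}z\ge|z|\cos\theta$. This part of the paths has bounded length, and $\omega$ is bounded on it. Thus (A5) holds. ■

#### A.2.4 Proof of Theorem 2

By Lemma A5 and the Fredholm alternative, the range of $\mathrm{Id}+R$ has finite codimension in $\mathcal Y$.

If $\chi$ is smooth and compactly supported in $(0,\infty)$, then $T\chi$ is analytic on $\operatorname{Re}z>0$ and is $O(e^{C|z|})$ on $\Omega$. Hence $T\chi\in\mathcal Y$. The functions $\chi$ for which $T\chi$ lies in the range of $\mathrm{Id}+R$ therefore form an infinite-dimensional space. On this space choose, linearly in $\chi$, a solution $F_\chi\in\mathcal Y$ of $F_\chi+RF_\chi=T\chi$, and put
$$g_\chi:=\chi-SF_\chi .$$

By Lemma A4, $Tg_\chi(z)=0$ for all real $z>\delta$. If $g_\chi=0$, then $\chi$ is both real-analytic and compactly supported, so $\chi=0$. Thus the functions $g_\chi$ form an infinite-dimensional space.

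Set $h(u):=u\,g_\chi\{(u/\gamma)^\gamma\}$. Lemma A3 and $\gamma\delta=\epsilon$ give the required bound on $h$. By (3), $\int K_\gamma(u;x,b)h(u/b)\,du$ is a multiple of $Tg_\chi(z)$ with $z\ge2/\gamma>\delta$, and so it vanishes.

The real and imaginary parts of these functions $h$ have the same properties, and they span an infinite-dimensional real space. Let $\mathcal H$ be its subspace defined by the single linear condition $\int h=0$. ■

### A.3 Proof of Corollary 1

Let $\gamma\le2$ and $m_\mu\equiv0$. By Theorem 1, $\mu$ is concentrated at zero, and $K_\gamma(0;0,b)>0$ then gives $\mu=0$. This proves statement 1. Statement 2 follows from the Hahn-Banach and Riesz representation theorems.

Let $\gamma>2$ and take $0\ne h\in\mathcal H$. The measure $h(u/b)\,du$ annihilates every kernel, so statement 2 fails. The positive and negative parts of $h(\cdot/b)$ have equal integrals. Normalizing them gives $f_1$ and $f_2$, so statement 1 fails as well. ■

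### A.4 Proof of Theorem 3

By Theorem 1 we may assume $\gamma>2$. Let $\nu$ now be the image under $u\mapsto v$ of $u^{-2}(P_1-P_2)(du)$ on $(0,\infty)$, and put $\eta':=\eta/\gamma$. Assumption 1 gives
$$\nu(dv)=(A_0v^{-1/\gamma}+A_1)\,v^{-1}dv+\nu_1(dv)$$
for some constants $A_0,A_1$. Here $N(r):=|\nu_1|((0,r])$ is $O(r^{\eta'})$ as $r\to0$ and $O(\log r)$ as $r\to\infty$.

**Removing the linear part.** By (3) and analytic continuation along the real axis, for $z>1/\gamma$,
$$A_0\Gamma(z-1/\gamma)\lambda(z)^{1/\gamma-z}+A_1\Gamma(z)\lambda(z)^{-z}+\int v^ze^{-\lambda(z)v}\nu_1(dv)=0 .$$
The last integral is real-analytic on $(0,\infty)$. It tends to zero as $z\downarrow0$, because $\lambda(z)\asymp z^{-\gamma}$ there.

Letting $z\downarrow1/\gamma$ gives $A_0=0$, and the identity then extends to all $z>0$. Letting $z\downarrow0$ gives $A_1=0$, since $\lambda(z)^{-z}\to1$. Thus $\nu=\nu_1$ and
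$$\int v^ze^{-\lambda(z)v}\nu(dv)=0\quad\text{for all }z>0 . \tag{A6}$$

**A Volterra inequality.** The function $\lambda(z)^{-1/\gamma}=\Gamma(z+a)/\Gamma(z)$ is analytic at $z=0$, where it has a simple zero. For large $s$, the solution of $\lambda(z)=s$ is therefore a convergent series $z(s)=\sum_{j\ge1}z_js^{-j/\gamma}$. This series is the Laplace transform of
$$k(v):=\sum_{j\ge1}z_j\frac{v^{j/\gamma-1}}{\Gamma(j/\gamma)} .$$
Note that $\int_0^\infty e^{-sv}|k(v)|\,dv\to0$ as $s\to\infty$, and that $\bar k(r):=\int_0^r|k|=O(r^{1/\gamma})$ as $r\to0$.

Expand $v^{z(s)}=\sum_{j\ge0}z(s)^j(\log v)^j/j!$ in (A6). We find that the measure
$$\nu+\sum_{j\ge1}\frac1{j!}\,k^{*j}*\{(\log v)^j\nu\}$$
has a zero Laplace transform for all large $s$. The series converges absolutely once $\int e^{-sv}|k|<\eta'$. The measure is therefore zero, and taking total variations on $(0,r]$ gives
$$N(r)\le\int_{(0,r]}\big[\exp\{\bar k(r-v)|\log v|\}-1\big]\,dN(v). \tag{A7}$$

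**Conclusion.** For a small $r_0<1$, let $M:=\sup_{r\le r_0}N(r)/r^{\eta'}<\infty$. Take $r\le r_0$ and write $\bar k=\bar k(r)$. Integration by parts in (A7) gives
$$N(r)\le Mr^{\eta'}\left\{r^{-\bar k}-1+\frac{\bar k\,r^{-\bar k}}{\eta'-\bar k}\right\}.$$
The expression in braces tends to zero with $r$. For $r_0$ small enough we obtain $M\le M/2$, so $\nu$ vanishes near the origin.

If $\nu\ne0$, let $v_0>0$ be the smallest point of its support. Then $N(r)>0$ for $r>v_0$, whereas (A7) gives $N(r)\le o(1)N(r)$ as $r\downarrow v_0$. This contradiction shows that $\nu=0$, and hence $P_1=P_2$. ■

### A.5 Proof of Theorem 4

By rescaling, we may take $b=1$. For $x\ge2$ the kernel is $\alpha\Lambda u^{\alpha-1}\exp(-\Lambda u^\alpha)$, where
$$\Lambda=\Lambda(\alpha):=\{2\Gamma(1+1/\alpha)/\alpha^2\}^\alpha .$$
Let $\nu$ be the image under $y=\log u$ of $u^{-1}(P_1-P_2)(du)$ on $(0,\infty)$. It has a bounded density near $-\infty$ and is finite elsewhere. Define
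$$G(\alpha):=\int\exp\{\alpha y-\Lambda(\alpha)e^{\alpha y}\}\,\nu(dy),\qquad\alpha>0 .$$
By hypothesis, $G$ vanishes on an open interval.

**Continuation.** Let $\alpha$ range over $[\alpha_0,\alpha_1]\subset(0,\infty)$. For $y\le0$, the integrand is analytic and $O(e^{\alpha_0y/2})$ on a fixed complex neighborhood of this interval.

For $y>0$, consider the disc $|\alpha'-\alpha|\le c/(1+y)$ with a small $c$. On it, $\operatorname{Re}\{\Lambda(\alpha')e^{\alpha'y}\}\ge\Lambda(\alpha)e^{\alpha y}/2$, so the integrand is at most $C\exp(-ce^{\alpha_0y})$ in modulus. Cauchy's estimates bound its $n$-th derivative by
$$C^{n+1}n!\,(1+y)^n\exp(-ce^{\alpha_0y}).$$
Treating $y\le C\log n$ and $y>C\log n$ separately shows that $(1+y)^n\exp(-ce^{\alpha_0y})\le(C\log n)^n$ for $n\ge2$. Hence $|G^{(n)}|\le(Cn\log n)^n$, and DC gives $G\equiv0$ on $(0,\infty)$.

**The limit $\alpha\downarrow0$.** By SF,
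$$\varepsilon:=\alpha\Lambda-\alpha-\frac1e=\frac{5}{2e}\,\alpha\log\frac1\alpha+O(\alpha).$$
Put $\nu_0(dy):=e^{-y/e}\{\nu(dy)-d_0\,dy\}$. Because $0<1/e<\eta$, Assumption 1a gives $\int e^{c|y|}d|\nu_0|<\infty$ for some $c>0$. We can write
$$0=G(\alpha)=\frac{d_0}{\alpha\Lambda}+e^{-\Lambda}\int e^{\psi(y)}\nu_0(dy),\qquad\psi(y):=-\varepsilon y-\Lambda(e^{\alpha y}-1-\alpha y).$$
Since $\psi(y)\le|\varepsilon y|$, the integral stays bounded as $\alpha\downarrow0$. Since $\Lambda\to\infty$ and $\alpha\Lambda\to1/e$, it follows that $d_0=0$. Consequently $\int e^\psi d\nu_0=0$ for all small $\alpha$.

Suppose that $\nu_0\ne0$. Having an exponential moment, it has a first nonzero moment $M_n=\int y^nd\nu_0$, with $n\ge0$. For $j\ge1$,
$$|\psi^{(j)}(y)|\le C\alpha^{j/2}(1+|y|)e^{\alpha|y|}.$$
The $(n+1)$-th derivative of $e^\psi$ is thus at most $C\alpha^{(n+1)/2}(1+|y|)^{n+1}\exp[\{|\varepsilon|+(n+1)\alpha\}|y|]$ in absolute value. Taylor's theorem gives
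$$0=e_nM_n+O(\alpha^{(n+1)/2}), \tag{A8}$$
where $e_n$ is the coefficient of $y^n$ in $e^\psi$.

In the variable $t=\alpha^{1/2}y$, we have $\psi=-\varepsilon\alpha^{-1/2}t-\xi t^2-\cdots$. Here $\xi:=\alpha\Lambda/2\to1/(2e)$, and each higher coefficient is $O(\alpha^{1/2})$. Therefore
$$\alpha^{-n/2}e_n=\begin{cases}(-\xi)^j/j!+o(1)&\text{for }n=2j\\ -\varepsilon\alpha^{-1/2}\{(-\xi)^j/j!+o(1)\}+O(\alpha^{1/2})&\text{for }n=2j+1.\end{cases}$$
Because $\varepsilon/\alpha\to\infty$, we have $|e_n|/\alpha^{(n+1)/2}\to\infty$ in both cases. This contradicts (A8). Hence $\nu=0$ and $P_1=P_2$. ■

### A.6 Proof of Corollary 2

The functions $x\mapsto K_\gamma(X_i;x,b)$ are bounded random elements of $L^2(I)$. By the law of large numbers, $J_n/n\to\int_I(m_{P_1}-m_{P_2})^2$ in probability. If $\gamma\le2$ and $P_1\ne P_2$, the limit is positive by Theorem 1 and continuity.

For the pair in Corollary 1, $\hat f_1-\hat f_2$ has mean zero. By the central limit theorem in $L^2(I)$, $J_n$ converges in distribution to $\int_IZ^2$ for a centered Gaussian element $Z$. Such an element gives positive probability to every ball around the origin. Thus $\liminf_n\Pr(J_n<c_\infty/2)>0$, and Assumption 2 completes the proof. ■
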